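# A harmonic law for principal nested spheres, with an application to multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal Nested Spheres (PNS) have been used to reduce the dimension of extreme angles before clustering, because their first components carry a large share of the variance. We ask what this share measures. For exact least-squares PNS and any non-degenerate distribution on the unit sphere of $\mathbb R^d$, we prove that the component variances $W_\ell$ satisfy $\sum_\ell|W_\ell-1/\ell|\leqslant\log(d\lambda_1)+C$, where $\lambda_1$ is the largest eigenvalue of the second moment matrix and $C$ is an absolute constant. The proof rests on a dimension-free sum rule that replaces Pythagoras' theorem. Consequently, if the groups of asymptotically dependent variables have bounded size and $d\to\infty$, the first $d^\alpha$ components, $0<\alpha<1$, are credited with a share of the variance tending to $\alpha$, whatever the groups. Yet every subsphere of that dimension accounts for a vanishing fraction of the Fréchet variance.

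**MSC 2020 subject classifications:** 62H25, 62H11, 62G32.

**Keywords and phrases:** Angular measure, dimension reduction, explained variance, multivariate extremes, principal nested spheres.

## 1. Introduction

Extreme observations are scarce, so their dependence structure can rarely be estimated in high dimension without some preliminary reduction. The quality of a reduction is commonly judged by the share of variance it explains. In Principal Components Analysis (PCA), Pythagoras' theorem gives this number a clear meaning. Extreme dependence, however, is described by a distribution on a sphere. To find groups of variables that are large together, Chautru (2015) therefore proposed to project the extreme angles with the Principal Nested Spheres (PNS) of Jung et al. (2012), and then to cluster them. The relative variances of PNS serve twice in that work: their concentration on the first components motivates the choice of PNS over PCA, and they select the dimension in which clustering takes place. This raises a question. *When extremes occur in small groups, what do the relative variances of PNS say about the groups?*

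Later work has clarified the clustering step (Janßen and Wan, 2020; Fomichov and Ivanovs, 2023) and linear dimension reduction for extremes (Cooley and Thibaud, 2019; Drees and Sabourin, 2021; Butsch and Fasen-Hartmann, 2025). For PNS, Huckemann and Eltzner (2018) proved consistency and asymptotic normality in fixed dimension, under regularity assumptions. Monem et al. (2025) developed algorithms and model choice procedures for high dimension. It is known that variance has no canonical additive decomposition on a curved space (Huckemann et al., 2010). Tabaghi et al. (2024) and, for extremes, Quaini and Zhou (2026) recover an eigenvalue problem by changing the loss and using only great spheres. We know of no result that determines the variance profile of PNS itself over a non-parametric class of high-dimensional distributions.

We show that, to first order, the answer to the question is *nothing*. If the second moment matrix has largest eigenvalue of order $1/d$, the variances of exact least-squares PNS are $1,1/2,1/3,\dots$, up to a total error that stays bounded as $d$ grows. For the uniform distribution this is an elementary computation. Our theorem needs no symmetry, density or uniqueness of the fit. It covers, for instance, asymptotic independence, where the angular measure has only $d$ atoms. Its source is a sum rule, valid for every non-degenerate distribution, which relates the sum of the residual variances to the *logarithm* of the squared length retained by the projection.

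Section 2 recalls the definitions. The general results are stated in Section 3 and applied to extremes in Section 4. Their scope is discussed in Section 5, and all proofs are given in the appendix.

## 2. Angular measures and nested spheres

Throughout, $d\geqslant3$, $\|\cdot\|$ is the Euclidean norm, and $d_G(x,y)=\arccos\langle x,y\rangle$ is the geodesic distance on a unit sphere. The orthogonal projection on a subspace $J$ is written $P_J$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1. Angular measures

We use the framework of Chautru (2015). Let $\mathbf X$ have continuous marginal distribution functions $F_j$, and set $Z_j=1/(1-F_j(X_j))$. Assume that $t\,\mathbb P(\mathbf Z/t\in\cdot)$ converges vaguely to an exponent measure $\mu$ as $t\to\infty$. On the positive part $\Omega$ of the unit sphere, define
$$S(B)=\mu\{x:\|x\|_\infty\geqslant1,\ x/\|x\|\in B\},\qquad Q=S/S(\Omega).$$
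For $h\subset\{1,\dots,d\}$, let $\pi_h$ be the $Q$-probability that the set of non-zero coordinates is $h$. The *groups* are the sets $h$ with $\pi_h>0$. They may overlap.

### 2.2. Principal Nested Spheres

Let $\omega$ be any random unit vector of $\mathbb R^d$ that is *non-degenerate*, meaning not almost surely constant. Its law may be an angular measure or the empirical distribution of a sample.

Start from $L_{d-1}=\mathbb R^d$ and $Y_{d-1}=\omega$. For $\ell=d-1,\dots,2$, the variable $Y_\ell$ lies on the unit sphere of a subspace $L_\ell$ of dimension $\ell+1$. Let $(v_\ell,r_\ell)$ minimize $\mathbb E(d_G(v,Y_\ell)-r)^2$ over unit vectors $v\in L_\ell$ and $r\in(0,\pi/2]$. Put
$$\theta_\ell=d_G(v_\ell,Y_\ell),\qquad \xi_\ell=\theta_\ell-r_\ell,\qquad\sigma_\ell^2=\mathbb E\xi_\ell^2,\qquad L_{\ell-1}=L_\ell\cap v_\ell^\perp,$$
and define $Y_{\ell-1}$ by
$$Y_\ell=\cos\theta_\ell\,v_\ell+\sin\theta_\ell\,Y_{\ell-1}.$$
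On the last circle, set $\sigma_1^2=\min_v\mathbb E\,d_G(v,Y_1)^2$. Section A.1 shows that this recursion is always well defined. Our results hold for every choice of minimizers.

The nested sphere of dimension $\ell$ has radius $a_\ell=\prod_{k>\ell}\sin r_k$. The component variances and relative variances are
$$W_\ell=a_\ell^2\sigma_\ell^2,\qquad V(\ell)=W_\ell/W,\qquad W=\sum_{\ell=1}^{d-1}W_\ell .$$
This is the scaling of Jung et al. (2012). (In Algorithm 1 of Chautru, 2015, the product is printed as starting at $k=\ell$, which would make the first score vanish.)

Write $P_\ell=P_{L_\ell}$. As noted by Huckemann and Eltzner (2018), the successive projections amount to one linear projection followed by a normalization:
$$Y_\ell=\frac{P_\ell\,\omega}{\sqrt{N_\ell}},\qquad N_\ell:=\|P_\ell\,\omega\|^2=\prod_{k>\ell}\sin^2\theta_k. \tag{1}$$
Finally, let $\lambda_1\geqslant\dots\geqslant\lambda_d$ be the eigenvalues of $\mathbb E\,\omega\omega'$. They sum to one, so $K:=d\lambda_1\geqslant1$.

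## 3. The variance profile of nested spheres

In this section, $\omega$ is an arbitrary non-degenerate random unit vector. In uncentered PCA, the discarded eigenvalues add up to one minus the mean squared length of the projection. Here is the counterpart for PNS.

**Theorem 3.1 (sum rule).** *For $1\leqslant m\leqslant d-1$,*
$$0\leqslant\mathbb E\log\frac{a_m^2}{N_m}-\sum_{\ell>m}\sigma_\ell^2\leqslant\frac{C}{m^{1/4}}\Big(1+\log\frac1{a_m^2}\Big).$$

The error bound does not depend on the number of discarded components. Combined with a control of the radii, the sum rule gives the main result.

**Theorem 3.2 (harmonic law).**

*(i) We have $W_1\leqslant\pi^2/3$ and $W_\ell<1/\ell$ for $\ell\geqslant2$. For $0\leqslant m\leqslant d-2$,*
$$\sum_{\ell>m}W_\ell\geqslant\log\frac1{\lambda_1+\dots+\lambda_{m+1}}-C. \tag{2}$$

*(ii) We have*
$$\sum_{\ell=1}^{d-1}\Big|W_\ell-\frac1\ell\Big|\leqslant\log K+C,\qquad\max_{1\leqslant m\leqslant d-1}\Big|\sum_{\ell\leqslant m}V(\ell)-\frac{\log m}{\log d}\Big|\leqslant C\,\frac{1+\log K}{\log d}.$$

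*(iii) If $\lambda_1\leqslant1/2$, then $V(1)\geqslant c/(K^2\log d)$.*

In particular, the total variance of PNS always lies between $\log(1/\lambda_1)-C$ and $\log d+C$, although all distances on the sphere are at most $\pi$.

**Remark 3.1.** The term $\log K$ in (ii) cannot be improved, even among angular measures. Let $d=Ds$ with $D\geqslant2$, and take $D$ independent groups, each made of $s$ completely dependent variables. Then $Q$ is uniform on $D$ orthonormal vectors, and $K=s$. For $\ell\geqslant D$, any $D$ points of $L_\ell$ lie in a linear hyperplane, so $W_\ell=0$. The first sum in (ii) is therefore at least $\log(d/D)=\log K$.

**Remark 3.2.** For the uniform distribution, $W_1=\pi^2/3$ and $W_\ell=u_\ell$ for $\ell\geqslant2$, with $u_\ell$ given by (A.3). When $d=20$, this gives $V(1)\approx57\%$ and $V(2)\approx8\%$, whereas each PCA component carries $5\%$. For other distributions, the greedy fit might escape this behavior by placing poles close to part of the data, or by shrinking the spheres. The work in the proof consists in bounding the cumulative effect of both.

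The large shares in Theorem 3.2 do not reflect a good approximation. Let $\operatorname{Var}_G(\omega)=\min_v\mathbb E\,d_G(v,\omega)^2$ be the Fréchet variance.

**Proposition 3.1.** *For every subsphere $A$ of dimension $m$, great or small,*
$$1-\frac{\mathbb E\,d_G(\omega,A)^2}{\operatorname{Var}_G(\omega)}\leqslant3\sqrt{(m+2)\lambda_1}.$$

## 4. Application to multivariate extremes

The marginal constraints on an angular measure turn sparsity into a bound on $\lambda_1$. Let $\chi_{ij}=\mu\{x:x_i>1,\ x_j>1\}$ be the tail dependence coefficients, with $\chi_{jj}=1$, and set
$$\chi=\max_j\sum_{i=1}^d\chi_{ij},\qquad p^\star=\max_j\sum_{h\ni j}\pi_h.$$
Thus $p^\star$ is the largest proportion of extreme events in which one variable takes part.

**Proposition 4.1.** *If $\omega$ has law $Q$, then $\lambda_1\leqslant\min(p^\star,\chi^2/d)$. Moreover, $\chi$ is at most the size of the largest group.*

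The procedure SELECTPNS of Chautru (2015) has a threshold $v^\star\in(0,1)$, and it returns the circle whenever $V(2)<v^\star$. In practice it is run on the empirical law $\widehat Q_n$ of the angles of those rank-transformed observations whose sup-norm is at least $n/k$.

**Corollary 4.1.** *Apply PNS to $Q$.*

*(i) If $d\geqslant4\chi^2$, then*
$$\max_{1\leqslant m\leqslant d-1}\Big|\sum_{\ell\leqslant m}V(\ell)-\frac{\log m}{\log d}\Big|\leqslant C\,\frac{1+\log\chi}{\log d},\qquad V(1)\geqslant\frac{c}{\chi^4\log d}.$$

*(ii) If $\min(p^\star,\chi^2/d)\leqslant c\,e^{-1/(2v^\star)}$, then SELECTPNS returns the circle.*

*For an i.i.d. sample with $d$ fixed, $k\to\infty$ and $k/n\to0$, the same conclusions hold for PNS applied to $\widehat Q_n$, with probability tending to one.*

Consider, for example, any sequence of models with $d\to\infty$ in which every group has at most five variables. The overlaps, the weights and the dependence within groups are arbitrary. The share credited to the first $\lfloor d^{0.9}\rfloor$ components then tends to $90\%$. By Proposition 3.1, the best subsphere of that dimension accounts for a fraction $O(d^{-0.05})$ of the Fréchet variance. With any fixed $v^\star$, clustering is eventually carried out on a circle.

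## 5. Discussion

Chautru (2015) observed that no guarantee was available for the superiority of PNS over PCA. For groups of bounded size, there is one in terms of reported variance: the first share is of order $1/\log d$, against $1/d$ for PCA. But this advantage is the same for all such models and for uniform noise. It arises because the data are rescaled to unit length after each projection. A steep PNS scree plot is therefore not, by itself, evidence of low-dimensional structure.

The sum rule suggests another reading of the same output. The number
$$a_m^2\exp\Big(-\sum_{\ell>m}\sigma_\ell^2\Big)$$
always bounds from above the geometric mean of the retained squared length $N_m$. When $a_m$ is bounded away from zero, the two agree up to a factor $1+O(m^{-1/4})$. This number is on the same scale as the share retained by uncentered PCA.

Three limitations should be kept in mind. First, we have not evaluated the absolute constants, so the theorems give no numerical guarantee in moderate dimension. Second, they concern exact least-squares fits, and do not cover variants that choose between great and small spheres by a test. Third, the harmonic law is uninformative when $\lambda_1$ is of order one, as happens when one large, strongly dependent group carries much of the mass. It therefore does not conflict with the simulations of Chautru (2015).

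## Appendix

### A.1. One step of the algorithm

For $\ell\geqslant2$, put $c_\ell=\cos r_\ell$ and
$$T_\ell=\xi_\ell(\cot r_\ell-\cot\theta_\ell),\qquad t_\ell=\mathbb E\,T_\ell.$$
For $m\geqslant1$, put $R_m=\sum_{\ell>m}c_\ell^2$ and $\tau_m=1-\|\mathbb EY_m\|^2$. Note that $Y_m$ is non-degenerate exactly when $\tau_m>0$.

The first lemma quantifies the repulsion between a pole and the data. Its qualitative part is analogous to the absence of mass on the cut locus of a Fréchet mean (Le and Barden, 2014). It also parallels the fact that a least-squares circle in the plane is not centered at a data point (see Chernov, 2010).

**Lemma A.1.** *Let $\ell\geqslant2$ and let $Y_\ell$ be non-degenerate. A minimizer exists. For every minimizer, $0<\theta_\ell<\pi$ almost surely, $\mathbb E\xi_\ell=0$, $\mathbb E[\xi_\ell Y_{\ell-1}]=0$, and*
$$\sigma_\ell^2\leqslant t_\ell\leqslant\frac1{\ell-1}. \tag{A.1}$$
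*For every subspace $J\subset L_{\ell-1}$ of dimension $q\geqslant1$,*
$$(q-1)\,t_\ell\leqslant(1+2c_\ell)\,\mathbb E\|P_JY_{\ell-1}\|^2. \tag{A.2}$$

*Proof.* We drop the index $\ell$ where possible. If $r$ ranges over $[0,\pi]$, the minimum is attained by compactness. At any minimizer $r=\mathbb E\theta$, which lies in $(0,\pi)$ by non-degeneracy. The symmetry $(v,r)\mapsto(-v,\pi-r)$ shows that the restriction to $(0,\pi/2]$ does not change the minimum. This gives existence and $\mathbb E\xi=0$.

Fix a unit vector $e\in L_{\ell-1}$, and set
$$\theta(s)=d_G(v\cos s+e\sin s,\,Y_\ell),\qquad f(s)=(\theta(s)-r)^2.$$
Where $0<\theta(s)<\pi$, the identity $(\cos\theta)''=-\cos\theta$ gives $\theta''=(1-\theta'^2)\cot\theta$. Hence
$$f''=2\theta'^2+2(1-\theta'^2)(\theta-r)\cot\theta\leqslant2,$$
because $|\theta'|\leqslant1$ and $(\theta-r)\cot\theta\leqslant1$. Near a point $s_0$ where $\theta$ equals $0$ or $\pi$, the function $f$ equals $(r-|s-s_0|)^2$ or $(\pi-r-|s-s_0|)^2$. In both cases its derivative jumps downwards. Thus $f(s)-s^2$ is concave, and
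$$\Delta_s:=\frac{f(s)+f(-s)-2f(0)}{s^2}\leqslant2.$$
As $s\to0$, $\Delta_s$ tends to $f''(0)$ if $0<\theta(0)<\pi$, and to $-\infty$ otherwise. Minimality gives $\mathbb E\Delta_s\geqslant0$. By Fatou's lemma applied to $2-\Delta_s$, we have $0<\theta<\pi$ almost surely and $\mathbb Ef''(0)\geqslant0$.

Now $\theta'(0)=-\langle e,Y_{\ell-1}\rangle$. Since $f$ is $2\pi$-Lipschitz, dominated convergence and minimality give $\mathbb Ef'(0)=0$. As $e$ is arbitrary, $\mathbb E[\xi Y_{\ell-1}]=0$.

Sum the inequality $\mathbb Ef''(0)\geqslant0$ over an orthonormal basis of $J$. With $A=\|P_JY_{\ell-1}\|^2\in[0,1]$, this gives $\mathbb E[A+(q-A)\xi\cot\theta]\geqslant0$. Since $\xi\cot\theta=\xi\cot r-T$ and $\mathbb E\xi=0$,
$$\mathbb E[(q-A)T]\leqslant\mathbb E[A(1-\xi\cot r)].$$
We have $T\geqslant\xi^2$, because $\cot'\leqslant-1$. Taking $J=L_{\ell-1}$, so that $q=\ell$ and $A=1$, yields (A.1). For general $J$, the bound $-\xi\cot r\leqslant r\cot r\leqslant2\cos r$ yields (A.2). □

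Let $u_\ell$ be the mean of $\arcsin^2$ of one coordinate of a uniform point on $\mathbb S^\ell$. This is the second moment of the density proportional to $\cos^{\ell-1}x$ on $(-\pi/2,\pi/2)$. In particular, $u_1=\pi^2/12$. Integrate the identity
$$(\cos^n)''=n(n-1)\cos^{n-2}-n^2\cos^n,\qquad n=\ell+1,$$
against $1$ and against $x^2$. This gives $u_\ell-u_{\ell+2}=2/(\ell+1)^2$. Since $u_\ell\to0$,
$$u_\ell=\sum_{i\geqslant0}\frac2{(\ell+1+2i)^2}<\sum_{i\geqslant0}\frac2{(\ell+2i)(\ell+2i+2)}=\frac1\ell. \tag{A.3}$$

**Lemma A.2.** *Under the assumptions of Lemma A.1, $\sigma_\ell^2\leqslant u_\ell$ and $\tau_{\ell-1}\sin^2r_\ell\geqslant(1-u_{\ell-1})\tau_\ell$.*

*Proof.* Averaging the criterion over uniform $v$, with $r=\pi/2$, gives the first bound.

Next, average over the unit sphere of an $\ell$-dimensional subspace $J\subset L_\ell$ orthogonal to $\mathbb EY_\ell$. Since $|\arcsin(bx)|\leqslant b|\arcsin x|$ for $0\leqslant b\leqslant1$, we obtain
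$$\sigma_\ell^2\leqslant u_{\ell-1}\mathbb E\|P_JY_\ell\|^2\leqslant u_{\ell-1}\tau_\ell.$$
Put $\widetilde Y=\cos r_\ell\,v_\ell+\sin r_\ell\,Y_{\ell-1}$. By Taylor's formula,
$$\big\|Y_\ell-\widetilde Y-\xi_\ell(-\sin r_\ell\,v_\ell+\cos r_\ell\,Y_{\ell-1})\big\|\leqslant\xi_\ell^2/2.$$
The linear term has mean zero by Lemma A.1, so $\|\mathbb EY_\ell-\mathbb E\widetilde Y\|\leqslant\sigma_\ell^2/2$. Both means have norm at most one. Therefore
$$\tau_{\ell-1}\sin^2r_\ell=1-\|\mathbb E\widetilde Y\|^2\geqslant\tau_\ell-\sigma_\ell^2\geqslant(1-u_{\ell-1})\tau_\ell.\qquad\square$$

By downward induction, every $Y_\ell$ is non-degenerate, so PNS is well defined. Moreover, $\sigma_1^2\geqslant\tau_1$, since arcs are longer than chords. Iterating Lemma A.2, with $1-u_1>1/6$ and $1-u_i>1-1/i$ for $i\geqslant2$, gives
$$W_1\geqslant\frac{a_m^2\tau_m}{6m},\qquad1\leqslant m\leqslant d-1. \tag{A.4}$$

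### A.2. Proof of Theorem 3.1

For an event $G$, put $\gamma_\ell=\operatorname{Cov}(\cos\theta_\ell,\mathbb I_G)$. Taylor's formula and $\mathbb E\xi_\ell=0$ give
$$\gamma_\ell^2\leqslant\operatorname{Var}(\cos\theta_\ell)\leqslant\sigma_\ell^2,\qquad\mathbb E\cos^2\theta_\ell\leqslant2(\sigma_\ell^2+c_\ell^2),\qquad|\mathbb E\cos\theta_\ell-c_\ell|\leqslant\sigma_\ell^2/2. \tag{A.5}$$

The next lemma is the central step. It tests the optimality of each pole in the directions of the poles chosen just after it.

**Lemma A.3.** *For every event $G$ and every $m\geqslant1$,*
$$\sum_{\ell>m}(t_\ell-\sigma_\ell^2)+\sum_{\ell>m}\gamma_\ell^2\leqslant Cm^{-1/4}(1+R_m).$$

*Proof.* It suffices to prove the bound for sums over the block $B=\{\ell:m<\ell\leqslant\min(2m,d-1)\}$. Indeed, $R_m$ is non-increasing, so the bounds for $m,2m,4m,\dots$ can then be added.

For $\ell\in B$, we have $t_\ell-\sigma_\ell^2+\gamma_\ell^2\leqslant t_\ell\leqslant1/m$. The block sum is thus at most one, and we may assume $m\geqslant256$. Put $j=\lfloor m^{1/4}\rfloor\geqslant4$ and $B'=\{\ell\in B:\ell>m+j\}$.

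Fix $\ell\in B'$, and define
$$I=\{\ell-j,\dots,\ell-1\},\qquad\eta_\ell=2\sum_{k=\ell-j}^{\ell}(\sigma_k^2+c_k^2),\qquad U=\sum_{k\in I}\cos\theta_k\,v_k.$$
Let $\widetilde U$ be the projection of $Y_{\ell-1}$ on the span of the orthonormal vectors $v_k$, $k\in I$. Its coordinate along $v_k$ is $\cos\theta_k\prod_{k<i<\ell}\sin\theta_i$, and
$$0\leqslant1-\prod_{k<i<\ell}\sin\theta_i\leqslant\min(1,\|U\|^2)\leqslant\|U\|.$$
Consequently $\|\widetilde U\|\leqslant\|U\|$ and $\|U-\widetilde U\|\leqslant\|U\|^2$. Also, $\mathbb E\|U\|^2\leqslant\eta_\ell$ by (A.5).

Let $\zeta_0=1$, $\zeta_1=\mathbb I_G-\mathbb P(G)$ and $b_i=\mathbb E[\zeta_i\widetilde U]$. Since $|\zeta_i|\leqslant1$, the preceding bounds give
$$\|b_i\|^2\geqslant\|\mathbb E[\zeta_iU]\|^2-2\eta_\ell^{3/2},\qquad i=0,1.$$
In the span of the $v_k$, $k\in I$, choose a subspace $J$ of dimension $j-2$ orthogonal to $b_0$ and $b_1$. Then $\mathbb E[\zeta_i(\widetilde U-P_J\widetilde U)]=b_i$. The variables $\zeta_0,\zeta_1$ are orthogonal in $L^2$ and have norm at most one. Bessel's inequality therefore gives
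$$\mathbb E\|\widetilde U-P_J\widetilde U\|^2\geqslant\|b_0\|^2+\|b_1\|^2.$$
As $P_JY_{\ell-1}=P_J\widetilde U$, it follows that
$$\begin{aligned}\mathbb E\|P_JY_{\ell-1}\|^2&\leqslant\mathbb E\|U\|^2-\|\mathbb EU\|^2-\|\mathbb E[\zeta_1U]\|^2+4\eta_\ell^{3/2}\\&\leqslant\sum_{k\in I}(\sigma_k^2-\gamma_k^2)+4\eta_\ell^{3/2}.\end{aligned}$$
The left side is also at most $\eta_\ell$, and $c_\ell\leqslant\eta_\ell^{1/2}$. Hence (A.2) yields
$$(j-3)t_\ell-\sum_{k\in I}(\sigma_k^2-\gamma_k^2)\leqslant6\eta_\ell^{3/2}.$$
By (A.1) and (A.5), the left side of this inequality is also at most $j/m\leqslant m^{-3/4}$. Since $\min(x,y)\leqslant x^{2/3}y^{1/3}$, it is at most $4\eta_\ell m^{-1/4}$.

Sum over $\ell\in B'$ and divide by $j$. Each $k\in B$ belongs to at most $j$ sets $I$, and enters at most $j+1$ of the $\eta_\ell$. Since $\sum_B\sigma_k^2\leqslant1$, we obtain
$$\Big(1-\frac3j\Big)\sum_{\ell\in B'}t_\ell\leqslant\sum_{k\in B}(\sigma_k^2-\gamma_k^2)+16m^{-1/4}(1+R_m).$$
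The left side differs from $\sum_Bt_\ell$ by at most $j/m+3/j\leqslant7m^{-1/4}$. This proves the lemma. □

To prove Theorem 3.1, let $g=-\log\sin^2$, so that $g''=2+2\cot^2$. Omitting the index $\ell$, we have
$$g(\theta)-g(r)-g'(r)\xi-\xi^2=\xi^2\int_0^12(1-s)\cot^2(r+s\xi)\,ds,$$
$$T-\xi^2=\xi^2\int_0^1\cot^2(r+s\xi)\,ds.$$
Taking expectations gives
$$0\leqslant\mathbb E\log\frac{\sin^2r_\ell}{\sin^2\theta_\ell}-\sigma_\ell^2\leqslant2(t_\ell-\sigma_\ell^2). \tag{A.6}$$
Sum over $\ell>m$, and use (1), Lemma A.3 and $R_m\leqslant\log(1/a_m^2)$. □

### A.3. Control of the radii

We now show that the fitted spheres remain almost great as long as $N_\ell$ is large compared with $\lambda_1$.

**Lemma A.4.** *Let $\ell\geqslant2$. If $N_\ell\geqslant\nu>0$ on an event $G$, then*
$$\sum_{k\geqslant\ell}\big(\mathbb E[\cos\theta_k\,\mathbb I_G]\big)^2\leqslant8\sqrt{\lambda_1/\nu}.$$

*Proof.* Fix $x>0$. For $\ell\leqslant k\leqslant d-1$, let $A_k=G\cap\{N_k<x^{-2}\}$, and let $A_d=\varnothing$. These events increase as $k$ decreases. Put $z_d=0$ and
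$$z_k=z_k(x)=\mathbb E[P_k\omega\,\mathbb I_{A_k}],\qquad w_k=\mathbb E[P_k\omega\,\mathbb I_{A_k\setminus A_{k+1}}].$$
Then $z_k=P_kz_{k+1}+w_k$ and $\|z_k\|\leqslant\sqrt{\lambda_1}$. Since $\|P_k\omega\|<1/x$ on $A_k$, we also have $\sum_k\|w_k\|\leqslant1/x$. Now
$$\langle v_k,z_k\rangle^2=\|z_k\|^2-\|P_{k-1}z_k\|^2\leqslant\|P_kz_{k+1}\|^2-\|P_{k-1}z_k\|^2+2\sqrt{\lambda_1}\,\|w_k\|.$$
The sum over $k$ telescopes, and gives $\sum_{k\geqslant\ell}\langle v_k,z_k(x)\rangle^2\leqslant2\sqrt{\lambda_1}/x$.

Since $\cos\theta_k=\langle v_k,\omega\rangle/\sqrt{N_k}$ and $N_k\geqslant\nu$ on $G$,
$$\mathbb E[\cos\theta_k\,\mathbb I_G]=\int_0^{\nu^{-1/2}}\langle v_k,z_k(x)\rangle\,dx.$$
By Minkowski's integral inequality, the sum in the lemma is at most
$$\Big(\int_0^{\nu^{-1/2}}\big(2\sqrt{\lambda_1}/x\big)^{1/2}dx\Big)^2=8\sqrt{\lambda_1/\nu}.\qquad\square$$

Define $\phi_\ell=\mathbb E\log(N_\ell/\lambda_1)$, which is finite by (A.6).

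**Lemma A.5.** *There is an absolute constant $\phi^\star>2$ such that $\phi_\ell\geqslant\phi^\star$ implies*
$$R_{\ell-1}\leqslant e^{-\phi_\ell/5}\leqslant\frac12\qquad\text{and}\qquad\tau_\ell\geqslant\frac1{\ell+1}.$$

*Proof.* There is some $y\geqslant\phi_\ell-1$ for which $G=\{N_\ell\geqslant\lambda_1e^y\}$ has probability $p\geqslant y^{-2}$. Otherwise we would have
$$\phi_\ell\leqslant\phi_\ell-1+\int_{\phi_\ell-1}^\infty y^{-2}\,dy<\phi_\ell.$$
By taking $\phi^\star$ large, we may assume that $y$ exceeds any given absolute constant. Since $\mathbb EN_\ell\leqslant(\ell+1)\lambda_1$, Markov's inequality gives $\ell+1\geqslant e^y/y^2$. In particular, $m:=\ell-1\geqslant e^y/(2y^2)$.

By (A.5) and the definition of $\gamma_k$,
$$p\,c_k\leqslant\big|\mathbb E[\cos\theta_k\,\mathbb I_G]\big|+|\gamma_k|+\sigma_k^2/2.$$
Square this and sum over $k>m$. Lemmas A.3 and A.4, together with $\sigma_k^2<1/k$, give
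$$R_m\leqslant3y^4\Big(8e^{-y/2}+Cm^{-1/4}(1+R_m)+\frac1{4m}\Big)\leqslant Cy^{9/2}e^{-y/4}(1+R_m).$$
For large $y$, the last coefficient of $1+R_m$ is at most $\frac12e^{-(y+1)/5}\leqslant\frac12e^{-\phi_\ell/5}$. Solving for $R_m$ proves the first assertion.

For the second, (1) gives $\|\mathbb E[Y_\ell\,\mathbb I_G]\|\leqslant e^{-y/2}\leqslant p/2$. Hence $\|\mathbb EY_\ell\|\leqslant1-p/2$, and
$$\tau_\ell\geqslant p/2\geqslant y^2e^{-y}\geqslant1/(\ell+1).\qquad\square$$

### A.4. Proof of Theorem 3.2

*(i)* The bound $W_\ell<1/\ell$ follows from Lemma A.2 and (A.3). Averaging over a uniform point of the circle gives $W_1\leqslant\pi^2/3$.

We have $\phi_{d-1}=\log(1/\lambda_1)$, and $\phi_1\leqslant\log2$ by Jensen's inequality. By (A.6), $\phi_\ell-\phi_{\ell-1}\geqslant\sigma_\ell^2$ for $\ell\geqslant2$. Let $m^\star$ be the largest index such that $\phi_{m^\star}<\phi^\star$.

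For $m^\star\leqslant m\leqslant d-1$, we have $R_m\leqslant1/2$: this follows from Lemma A.5 if $m<d-1$, and $R_{d-1}=0$. Thus $a_m^2\geqslant1-R_m\geqslant1/2$, and Theorem 3.1 gives
$$\mathbb E\log\frac1{N_m}\leqslant\sum_{\ell>m}\sigma_\ell^2+C,\qquad m\geqslant m^\star. \tag{A.7}$$
For $\ell>m^\star$, Lemma A.5 also gives $1-a_\ell^2\leqslant R_\ell\leqslant e^{-\phi_\ell/5}$. Bounding the first term of the following sum by one, we get
$$\sum_{\ell>m^\star}(\sigma_\ell^2-W_\ell)\leqslant1+\sum_{\ell>m^\star+1}e^{-\phi_\ell/5}(\phi_\ell-\phi_{\ell-1})\leqslant1+\int_0^\infty e^{-x/5}dx=6.$$
Hence $\sum_{\ell>m}W_\ell\geqslant\mathbb E\log(1/N_m)-C$ for $m\geqslant m^\star$. For these $m$, inequality (2) follows from Jensen's inequality and $\mathbb EN_m\leqslant\lambda_1+\dots+\lambda_{m+1}$. For $m<m^\star$, it follows from
$$\sum_{\ell>m}W_\ell\geqslant\sum_{\ell>m^\star}W_\ell\geqslant\log\frac1{\lambda_1}-\phi^\star-C.$$

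*(ii)* By (i) with $m=1$,
$$\sum_{\ell\geqslant2}\Big|W_\ell-\frac1\ell\Big|=\sum_{\ell\geqslant2}\Big(\frac1\ell-W_\ell\Big)\leqslant\log d-\log\frac1{2\lambda_1}+C\leqslant\log K+C.$$
The term $\ell=1$ is bounded, which proves the first inequality. Write $W_{\leqslant m}=\sum_{\ell\leqslant m}W_\ell$. Both $|W_{\leqslant m}-\log m|$ and $|W-\log d|$ are then at most $\log K+C$. The second inequality follows from $W_{\leqslant m}\leqslant W$ and
$$\frac{W_{\leqslant m}}W-\frac{\log m}{\log d}=\frac{W_{\leqslant m}-\log m}{\log d}+\frac{W_{\leqslant m}}W\cdot\frac{\log d-W}{\log d}.$$

*(iii)* Inequality (A.7) at $m^\star$ gives $\log(1/\lambda_1)-\phi^\star\leqslant\log(d/m^\star)+C$. Hence $m^\star\leqslant CK$.

If $m^\star<d-1$, apply (A.4) with $m=m^\star+1$. There $a_m^2\geqslant1/2$ and $\tau_m\geqslant1/(m+1)$, so $W_1\geqslant c/K^2$.

If $m^\star=d-1$, apply (A.4) with $m=m^\star$. There $a_m=1$ and $\tau_m\geqslant1-\lambda_1\geqslant1/2$, so $W_1\geqslant c/K$.

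In both cases, it remains to divide by $W\leqslant C\log d$. □

### A.5. Proof of Proposition 3.1

Put $\varepsilon=\sqrt{(m+2)\lambda_1}$. We may assume $\varepsilon\leqslant1/3$. The subsphere $A$ lies in a linear subspace $J$ of dimension at most $m+2$. Thus
$$d_G(\omega,A)\geqslant\arccos\|P_J\omega\|\geqslant\frac\pi2\big(1-\|P_J\omega\|\big).$$
Since $\mathbb E\|P_J\omega\|\leqslant\varepsilon$, we get $\mathbb E\,d_G(\omega,A)^2\geqslant\frac{\pi^2}4(1-2\varepsilon)$.

Averaging over a uniform point of the sphere, and using $\varepsilon\geqslant1/d$, gives
$$\operatorname{Var}_G(\omega)\leqslant\frac{\pi^2}4+u_{d-1}\leqslant\frac{\pi^2}4(1+\varepsilon).$$
The result follows from $(1-2\varepsilon)/(1+\varepsilon)\geqslant1-3\varepsilon$. □

### A.6. Proofs of Proposition 4.1 and Corollary 4.1

For a unit vector $e$, the Cauchy–Schwarz inequality gives $\langle e,\omega\rangle^2\leqslant\sum_je_j^2\,\mathbb I\{\omega_j>0\}$. Hence $\lambda_1\leqslant p^\star$.

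By homogeneity of $\mu$, and because $\|\omega\|_\infty\leqslant1$,
$$\chi_{ij}=\int_\Omega\frac{\min(\omega_i,\omega_j)}{\|\omega\|_\infty}\,S(d\omega)\geqslant S(\Omega)\,\mathbb E\,\omega_i\omega_j.$$
The largest eigenvalue of a non-negative matrix is at most its largest row sum, so $\lambda_1\leqslant\chi/S(\Omega)$.

Let $M(x)=\#\{j:x_j>1\}$. Then $\int M\,d\mu=d$ and $\int M^2d\mu\leqslant d\chi$. By the Cauchy–Schwarz inequality,
$$S(\Omega)\geqslant\mu\{M\geqslant1\}\geqslant d/\chi,$$
so $\lambda_1\leqslant\chi^2/d$. Finally, $\sum_i\chi_{ij}=\int_{\{x_j>1\}}M\,d\mu$. The domain of integration has mass one, and $M$ is almost everywhere at most the size of the largest group. This proves the proposition.

For the corollary, consider any law on the sphere whose largest second moment eigenvalue is at most $2\min(p^\star,\chi^2/d)$. Under either hypothesis, with $c$ small enough in (ii), this eigenvalue is at most $1/2$, so the law is non-degenerate. Assertion (i) follows from Theorem 3.2(ii)–(iii), since $K\leqslant2\chi^2$. Under the hypothesis of (ii), inequality (2) with $m=0$ gives $W\geqslant1/(2v^\star)$. Hence $V(2)<1/(2W)\leqslant v^\star$.

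This argument applies to $Q$. If $k\to\infty$ and $k/n\to0$, the rank-based measure $\widehat Q_n$ converges weakly in probability to $Q$ (Resnick, 2007, Chapter 9). Its second moment matrix then converges in probability, so the argument applies to $\widehat Q_n$ with probability tending to one. □
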